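# Testing Additivity at a Rate Free of Dimension and Smoothness in Randomized Factorial Experiments

Claude

*Autonomous unpublished manuscript*

## Summary

We estimate the mean squared distance from a regression function to the generalized additive models with an unknown monotone link. We also allow models that combine $r$ such terms through a known Lipschitz function. The response is bounded, the covariates are independent, and the investigator chooses the design points. With a randomized design drawn in advance, the expected error is at most a constant times $r^2n^{-1/240}$. The constant does not depend on the number of covariates or on their distributions, and no smoothness of the regression function, the links or the components is assumed. We do not claim that the exponent is sharp. For one known link with slope bounded above and below, a second design detects every alternative at $L_2$ distance $n^{-1/2}$, up to logarithms. No dimension-free result is possible under random sampling, or with arbitrarily dependent covariates.

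*Some key words:* Additive regression models; Curse of dimensionality; Factorial design; Lack of fit; Unknown link.

*JEL Classification:* C12, C14, C90.

## 1 Introduction

Luce and Tukey (1964) asked when the joint effect of several factors becomes a sum once the response is measured on a suitable scale. For a regression function $m(x)=E(Y\mid X=x)$ of $d$ covariates, the question is whether

$$m(x)=F\Big\{\sum_{\alpha=1}^d f_\alpha(x_\alpha)\Big\} \tag{1}$$

for a monotone link $F$. When the link and the components are smooth, $m$ can be estimated at a one-dimensional rate. See Stone (1985) for the identity link and Horowitz and Mammen (2007) for an unknown one.

Gozalo and Linton (1997) constructed kernel tests of (1) for a known link. They pointed out that a wrong link destroys additivity, and they asked how one can know that the additive model is a good approximation. They also suggested that, unlike estimation, testing need not become harder as $d$ grows. Later tests include those of Dette and von Lieres und Wilkau (2001) and Fan and Jiang (2005). The minimax theory has not supported the suggestion: the optimal separation rate against smooth alternatives deteriorates with $d$ [Abramovich, De Feis and Sapatinas (2009)].

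We show that the suggestion is correct for independent covariates when the design can be chosen, as it can in conjoint surveys and computer experiments. In that setting the approximation error of the best model of the form (1) can be estimated to within $\epsilon$ from a number of observations that is polynomial in $1/\epsilon$. This holds for an arbitrary unknown monotone link and arbitrary measurable components. The number of observations may be far smaller than $d$, so that the model itself cannot be estimated. For models built from $r$ additive indices, the number is polynomial in $r$ too.

Designed experiments have long been used to measure departures from additivity on a given scale; see Sobol' (1993), Hooker (2004), and Mentch and Hooker (2017). There the model is a linear space, and the distance to it is a sum of variance components. No such formula is available for (1).

The closest results for a nonlinear link are in property testing and concern linear indices. Matulef, O'Donnell, Rubinfeld and Servedio (2010) test whether a noiseless binary function is a halfspace, under the Gaussian or the uniform binary distribution, with polynomially many queries in $1/\epsilon$. De, Mossel and Neeman (2021) estimate the distance to classes of functions of several linear indices. They assume Gaussian covariates, and their bound is exponential in a power of $1/\epsilon$. Here the bound is polynomial, the product distribution is arbitrary, and each component ranges over all measurable functions.

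The method is to pool the covariates into random blocks, give each block finitely many random levels, and fit an additive model to the resulting table. Pooling is familiar from group screening [Watson (1961)] and from the testing of juntas [Fischer et al. (2004)]. Sampling of levels is familiar from dense optimization problems [Goldreich, Goldwasser and Ron (1998); Alon et al. (2003)]. Our main task is to show that random pooling barely improves the best attainable fit, even though it admits every interaction within a block.

*Notation.* We write $|t|$ for the Euclidean norm, $\langle t\rangle=\min(1,|t|)$, and $\|W\|=(E|W|^2)^{1/2}$. The letter $C$ denotes an absolute constant whose value may change. Subscripts show any dependence on parameters.

## 2 Hypotheses of Interest

An *additive index* is a function $S(x)=\sum_\alpha f_\alpha(x_\alpha)$ with measurable $f_\alpha$ taking values in $\mathbb R^r$. Let $\mathcal F$ be a prescribed nonempty set of $r$-tuples of links, and let $\Psi:[0,1]^r\to[0,1]$ be given. The model $\mathcal M$ consists of the functions $H\{S(x)\}$, where $S$ is an additive index and

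$$H(t)=\Psi\{F_1(t_1),\dots,F_r(t_r)\},\qquad (F_1,\dots,F_r)\in\mathcal F. \tag{2}$$

For $r=1$ and $\Psi$ the identity, this is (1). The link is known if $\mathcal F$ has one element, and unknown if $\mathcal F$ contains all links. Weighted averages $\Psi$ give latent class models, products give multiple hurdle models, and the minimum gives fixed proportions in $r$ additive aggregates. A network whose first layer consists of $r$ bounded monotone units, each acting on an additive index, also has this form if its later layers are Lipschitz.

For a known weighting function $\pi$, define

$$\Delta=\inf_{h\in\mathcal M}E\big[\pi(X)\{m(X)-h(X)\}^2\big]. \tag{3}$$

Given a tolerance $\Delta_0\ge0$, we wish to test

$$\mathbf H_0:\ \Delta\le\Delta_0\qquad\text{against}\qquad \mathbf H_\epsilon:\ \Delta>\Delta_0+2\epsilon .$$

The choice $\Delta_0=0$ gives a specification test. A positive $\Delta_0$ asks whether the model is a good enough approximation.

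We take the coordinates of $X$ to be independent. The weight accommodates some dependence: if the population of interest has a known density bounded by $\Lambda$ with respect to a product distribution, take $\pi$ to be that density divided by $\Lambda$. The distance in that population is then $\Lambda\Delta$.

## 3 Design and Test Statistics

### 3.1 Design

Fix integers $K\ge1$ and $L,n\ge2$.

1. Assign each covariate independently and uniformly to one of $K$ blocks. Call the partition $\Pi=\Pi_K$. Empty blocks are allowed.
2. Draw $L$ independent copies of $X$. Their restrictions to block $k$ are the $L$ *levels* of that block.
3. Form $n$ design points $Z_1,\dots,Z_n$ by choosing a level independently and uniformly for every point and every block.
4. Observe two responses $Y_i,Y_i'$ at each $Z_i$.

The design does not use the responses or the model. It requires only a sample from the covariate distribution.

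### 3.2 Test Statistics

Let $\mathcal M(\Pi)$ be defined like $\mathcal M$, with each block treated as a single covariate. Our statistic is

$$\widehat\Delta=\inf_{h\in\mathcal M(\Pi)}\frac1n\sum_{i=1}^n\pi(Z_i)\{Y_i-h(Z_i)\}\{Y_i'-h(Z_i)\}. \tag{4}$$

The product of residuals equals $\{(Y_i+Y_i')/2-h(Z_i)\}^2-(Y_i-Y_i')^2/4$. Thus $\widehat\Delta$ is a residual sum of squares less a pure error sum of squares. It resembles the likelihood ratio type statistic of Gozalo and Linton (1997), with replication in place of the unrestricted kernel fit. Apart from the links, the fit has at most $rKL$ parameters, whatever the value of $d$.

For one regular link, a simpler contrast is available. Let $X'$ be an independent copy of $X$, and let $A$ be a uniformly random subset of the covariates. For a candidate inverse link $G$, put

$$Q_G=G\{m(X)\}+G\{m(X')\}-G\{m(X_A,X'_{A^c})\}-G\{m(X'_A,X_{A^c})\}. \tag{5}$$

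This is the usual interaction contrast of a $2\times2$ table. It vanishes when $G\circ m$ is additive.

## 4 Sampling Properties

### 4.1 A Dimension-Free Bound

ASSUMPTION A: (a) *The covariates $X_1,\dots,X_d$ are independent and take values in arbitrary standard Borel spaces.* (b) *Given the design, the responses are independent and lie in $[0,1]$. A response at $x$ has mean $m(x)$, where $m$ is measurable.* (c) *The weight $\pi$ is measurable, with values in $[0,1]$.* (d) *Every link is a nondecreasing, right-continuous function from $\mathbb R$ to $[0,1]$.* (e) *For some $B\ge1$, $|\Psi(u)-\Psi(v)|\le B\sum_j|u_j-v_j|$.*

The links may have jumps and flat stretches. The components need not have any moments.

THEOREM 1. *Under Assumption A, the design of Section 3.1 gives*

$$E|\widehat\Delta-\Delta|\le C\left\{\frac{Br^2}{K^{1/38}}+\frac{BrK\log L}{L^{1/5}}+\Big(\frac{rKL\log(nL)}{n}\Big)^{1/2}\right\}. \tag{6}$$

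*In particular, with $K=\lceil n^{19/120}\rceil$ and $L=\lceil n^{33/40}\rceil$,*

$$E|\widehat\Delta-\Delta|\le CBr^2n^{-1/240}. \tag{7}$$

REMARK. The three terms in (6) are the costs of pooling the covariates, sampling the levels, and observing part of the table with noise. The bound is uniform over $d$, $m$, $\pi$, $\mathcal F$ and the marginal distributions. It does not require $m$ to be close to the model.

### 4.2 Implementation of the Tests

Since the design does not depend on the model, the same data serve for many choices of $\Psi$. Let $\mathcal P$ be a class of functions satisfying A(e), and write $\Delta(\mathcal P)$ for the infimum of (3) over $\Psi\in\mathcal P$.

COROLLARY. *Let Assumption A hold and let $\epsilon,\gamma\in(0,1)$. Suppose that $N$ members of $\mathcal P$ approximate every member to within $\epsilon/4$ in supremum norm. Then a design drawn in advance, with at most*

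$$(CBr^2/\epsilon)^{240}\log(2N/\gamma)$$

*observations, gives an estimator $\widetilde\Delta$ such that $\Pr\{|\widetilde\Delta-\Delta(\mathcal P)|>\epsilon\}\le\gamma$.*

Rejecting when $\widetilde\Delta>\Delta_0+\epsilon$ therefore gives size at most $\gamma$ and power at least $1-\gamma$ throughout $\mathbf H_\epsilon$.

The corollary covers unknown mixing weights, and also nonmonotone links of bounded variation. Indeed, a right-continuous $F:\mathbb R\to[0,1]$ of total variation at most $B$ is a $B$-Lipschitz function of its cumulative variation divided by $B$. For these Lipschitz functions one can take $\log N\le CB/\epsilon$.

The contrast (5) gives much faster rates when the null is exact and the link is regular. Suppose that $m$ takes values in a known closed interval $I\subseteq[0,1]$. Let $\mathcal G$ be a set of functions $G:I\to[0,1]$ whose difference quotients lie in $[b,1]$, where $b>0$. Let $\mathcal F$ consist of their inverses, extended as constants on each side.

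THEOREM 2. *In this setting, let A(a)–(b) hold, with $r=1$, $\Psi$ the identity and $\pi\equiv1$. Let $0<\epsilon\le1/2$ and $0<\gamma<1$. Let $N$ be the smallest size of a subset of $\mathcal G$ that approximates every member to within $b\epsilon/32$ in supremum norm. There are a design drawn in advance, with at most*

$$C_{b,\gamma}\,\epsilon^{-2}\log^3(1/\epsilon)\log(2N)$$

*observations, and a test with the following properties. It accepts with probability at least $1-\gamma$ if $G\circ m$ is additive for some $G\in\mathcal G$. It rejects with probability at least $1-\gamma$ if $\Delta\ge\epsilon^2$.*

For a known link $N=1$, so every alternative at $L_2$ distance $n^{-1/2}$, up to logarithms, is detected in every dimension. This includes logit and probit when the probabilities are bounded away from zero and one. If $\mathcal G$ is bounded in a Hölder class of order $\beta\ge1$, the distance is $n^{-\beta/(2\beta+1)}$, up to logarithms.

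### 4.3 The Role of the Assumptions

Neither control of the design nor independence can simply be dropped. The next result uses standard constructions; compare Balcan et al. (2012) and Chen and Patel (2022).

THEOREM 3. *Consider (1) with an unknown monotone link, binary responses, $X\in\{-1,1\}^d$ and $\pi\equiv1$. For any test of $\Delta=0$ against $\Delta\ge1/5$ based on $n$ observations, the two worst-case error probabilities sum to at least $1-o(1)$ as $d\to\infty$ in each of these cases:*

(a) *$X$ is uniform, the data are a random sample, and $n=o(2^{d/2})$;*

(b) *$X$ has a suitable known distribution with dependent coordinates, $n$ is fixed, and the design points may be chosen sequentially.*

## 5 Conclusion

With independent factors and a chosen design, the adequacy of an additive model can be assessed at a cost that does not depend on the number of factors or on smoothness. Theorem 1 establishes that a polynomial rate exists, but its exponent is too small to guide the choice of a sample size. The best exponent remains open. We also give no fast algorithm for the nonconvex minimization in (4). A further question is whether the result extends to indices with unrestricted pairwise interactions.

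## 6 Appendix

Expectations of suprema are read as outer expectations where necessary. We use three standard facts.

**(F1)** A square integrable function of independent variables has an orthogonal decomposition $f=\sum_Af_A$. The term $f_A$ depends only on the variables in $A$ and has mean zero in each of them. Moreover,
$$\sum_A|A|\,\|f_A\|^2=\sum_\alpha E\operatorname{var}(f\mid X_\beta,\ \beta\ne\alpha).$$
See Efron and Stein (1981). We apply this coordinatewise to vector functions.

**(F2)** Let $W_k$ be independent real variables with independent copies $W_k'$. For $\sigma>0$,
$$\sup_x\Pr\Big(x\le\sum_kW_k\le x+\sigma\Big)\le C\Big\{\sum_kE\langle (W_k-W_k')/\sigma\rangle^2\Big\}^{-1/2}.$$
See Esseen (1968). If $W_k$ has median zero, then $\Pr(|W_k-W_k'|\ge t)\ge\frac12\Pr(|W_k|\ge t)$. In that case $W_k-W_k'$ may be replaced by $W_k$.

**(F3)** Suppose that a class of functions bounded by one has, on every sample of size $n$, an empirical $L_1$ net of radius $\delta$ with at most $N$ elements. For an i.i.d. sample, the expected supremum of the absolute difference between sample and population means is at most $2\delta+C\{\log(2N)/n\}^{1/2}$. This is symmetrization followed by the maximal inequality for a finite class; see van der Vaart and Wellner (1996, Sections 2.2–2.4).

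The following lemma is the main step. It replaces a small function of two variables by a randomized additive one. It treats small perturbations and rare large jumps together, and its constants do not depend on $r$.

LEMMA. *Let $U,V$ be independent, let $g=g(U,V)\in\mathbb R^r$, and put $\tau=E\langle g\rangle^2$. There are a random element $\omega$, independent of $(U,V)$, and a variable*
$$\widetilde g=f_1(U,\omega)+f_2(V,\omega),\qquad E\langle\widetilde g\rangle^2\le C\tau,$$
*with the following property. If $\varphi\in C^3(\mathbb R^r)$ and its first three derivatives are bounded by one in operator norm, then $\delta=\varphi(\widetilde g)-\varphi(g)$ satisfies*

$$|E\delta|\le C\tau^{6/5},\qquad \|E(\delta\mid U)\|+\|E(\delta\mid V)\|\le C\tau^{7/10}. \tag{8}$$

PROOF. We may assume $\tau>0$ and, after subtracting a constant, $\varphi(0)=0$. Write $\bar t=t/\max(1,|t|)$, so that $|\bar t|=\langle t\rangle$. For all $s,t$,

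$$|\varphi(t+s)-\varphi(t)|\le C\langle s\rangle,\qquad |\varphi(t+s)-\varphi(t)-\varphi(s)|\le C\langle t\rangle\langle s\rangle. \tag{9}$$

For $|s|\le8$ we also have

$$\begin{aligned}\varphi(t+s)&=\nabla\varphi(0)\cdot(\bar t+s)+O(\langle t\rangle^2+|s|^2),\\ \nabla\varphi(t+s)&=\nabla\varphi(0)+\nabla^2\varphi(0)(\bar t+s)+O(\langle t\rangle^2+|s|^2).\end{aligned} \tag{10}$$

These follow from Taylor's theorem when $|t|\le1$, and from boundedness otherwise.

*Construction.* Put $\eta=\tau^{2/5}$ and $\lambda=\tau^{3/5}$, so that $\tau\le\lambda\le\eta\le1$. Let
$$v_1=E(\langle g\rangle^2\mid U),\qquad v_2=E(\langle g\rangle^2\mid V),\qquad A_i=\{v_i>\eta\}.$$
Markov's inequality gives $\Pr(A_i)\le\lambda$. Define
$$g_0=g\,1_{A_1^c\cap A_2^c},\qquad z_1=E(\bar g_0\mid U)-E\bar g_0,\qquad z_2=E(\bar g_0\mid V)-E\bar g_0,$$
and put $z=z_1+z_2$ and $\rho=g_0-z$.

The Cauchy–Schwarz inequality gives $|z_i|\le2\sqrt\eta$. Each coordinate of $z$ is the orthogonal projection of that coordinate of $\bar g_0$ on the mean zero additive functions of $(U,V)$. Hence

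$$Ez=0,\qquad \|z\|^2\le\tau,\qquad E\{z(\bar g_0-z)^\top\}=0,\qquad \|\langle\rho\rangle\|\le2\sqrt\tau. \tag{11}$$

Let $\omega$ consist of two independent copies $(U',V')$ and $(U'',V'')$ of $(U,V)$. A double prime denotes evaluation at the second copy. Set
$$e_1=1_{A_1}g(U,V'),\qquad e_2=1_{A_2}g(U',V),\qquad \widetilde g_0=z+\rho'',\qquad \widetilde g=\widetilde g_0+e_1+e_2 .$$
This has the required additive form. Subadditivity of $\langle\cdot\rangle$ gives $E\langle\widetilde g\rangle^2\le C\tau$.

On $A_1$ we have $z_1=-E\bar g_0$, whose norm is at most $\sqrt\tau$. Together with Cauchy–Schwarz, this yields

$$E\langle e_1\rangle\le\sqrt{\lambda\tau},\qquad E(\langle\widetilde g_0\rangle\mid U,V')\le4\sqrt\tau\quad\text{on }A_1. \tag{12}$$

The corresponding bounds hold with $U$ and $V$ interchanged.

*The mean.* The variables $e_1,e_2$ are independent. By (9) and (12),
$$E\varphi(\widetilde g)=E\varphi(\widetilde g_0)+E\varphi(e_1)+E\varphi(e_2)+O(\tau\sqrt\lambda).$$
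Since $\Pr(A_1\cap A_2)\le\lambda^2$, inclusion–exclusion gives
$$E\varphi(g)=E\varphi(g_0)+E\varphi(e_1)+E\varphi(e_2)+O(\lambda^2).$$
Both errors are $O(\tau^{6/5})$. It remains to compare $g_0=\rho+z$ with $\widetilde g_0=\rho''+z$.

For $\rho^*=\rho$ or $\rho''$, expansion in $z$ gives
$$E\varphi(\rho^*+z)=E\varphi(\rho)+E\{\nabla\varphi(\rho^*)\cdot z\}+\tfrac12E\{z^\top\nabla^2\varphi(0)z\}+O\big[E\{(\langle\rho^*\rangle+|z|)|z|^2\}\big].$$
The remainder is $O(\tau\sqrt\eta)$, by (11) and $|z|\le4\sqrt\eta$. For $\rho''$, the linear term vanishes by independence. For $\rho$, apply the second line of (10) with $t=g_0$ and $s=-z$. Its two leading terms contribute zero by (11), and its remainder contributes $O(\tau\sqrt\eta)$. Since $\tau\sqrt\eta=\tau^{6/5}$, the first bound in (8) follows.

*The conditional mean.* On $A_1$ we have $E\{\varphi(e_1)\mid U\}=E\{\varphi(g)\mid U\}$. Thus (9) and (12) give $|E(\delta\mid U)|\le C\sqrt\tau$ there. This event contributes at most $C\sqrt{\lambda\tau}$ to the norm.

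On $A_1^c$ we have $\widetilde g=\widetilde g_0+e_2$ and $\varphi(g)=\varphi(g_0)+1_{A_2}\varphi(g)$. Therefore
$$E(\delta\mid U)=E\{\varphi(\widetilde g_0)-\varphi(g_0)\mid U\}+O(\sqrt{\lambda\tau}+\sqrt{\lambda v_1}).$$
Apply the first line of (10) with $(t,s)=(g_0'',z-z'')$ and with $(t,s)=(g_0,0)$. Both leading terms have conditional mean $\nabla\varphi(0)\cdot(E\bar g_0+z_1)$, so they cancel. Hence, on $A_1^c$,
$$|E(\delta\mid U)|\le C\big(\tau+|z_1|^2+v_1+\sqrt{\lambda\tau}+\sqrt{\lambda v_1}\big).$$
There $v_1\le\eta$ and $|z_1|^2\le4\eta$, and both variables have mean at most $\tau$. The contribution to the norm is thus at most $C\sqrt{\eta\tau}=C\tau^{7/10}$. The argument for $V$ is the same. ■

PROOF OF THEOREM 1. Let $\Delta(\Pi)$ be (3) with $\mathcal M(\Pi)$ in place of $\mathcal M$. Clearly $\Delta(\Pi)\le\Delta$. Let $\Delta_L$ be $\Delta(\Pi)$ with the distribution of each block replaced by the empirical distribution of its levels. We shall prove

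$$\Delta-E\Delta(\Pi_K)\le CBr^2K^{-1/38}, \tag{13}$$
$$E|\Delta_L-\Delta(\Pi_K)|\le CBrKL^{-1/5}\log L, \tag{14}$$
$$E|\widehat\Delta-\Delta_L|\le CBr/L+C\{rKL\log(nL)/n\}^{1/2}. \tag{15}$$

Their sum gives (6). With the stated $K$ and $L$, we have $KL^{-1/5}\le Cn^{-1/150}$ and $(KL/n)^{1/2}\le Cn^{-1/120}$, which gives (7).

**Proof of (13).** Put $\epsilon=K^{-1/38}$. It suffices to show that

$$E\Delta(\Pi_{2K})-E\Delta(\Pi_K)\le CBr^2\epsilon. \tag{16}$$

Indeed, for fixed $d$, the partition $\Pi_K$ separates all covariates with probability tending to one. So $E\Delta(\Pi_K)\to\Delta$, and we may sum (16) over $K,2K,4K,\dots$

Give each covariate an independent uniform label in $\{1,\dots,K\}\times\{1,2\}$. The first entry defines $\Pi_K$, and the whole label defines $\Pi_{2K}$. Write $(U_k,V_k)$ for the two halves of block $k$. Fix the labels until Step 5, and set
$$T=\epsilon^{-2},\qquad p=\lceil\epsilon^{-4}\rceil,\qquad\theta=\epsilon^{20}.$$

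Take any member $H(S)$ of $\mathcal M(\Pi_K)$. With $w=(-2\pi m,\pi)$ and $\Phi=(H,H^2)$, its risk is
$$E[\pi\{m-H(S)\}^2]=E(\pi m^2)+E\{w\cdot\Phi(S)\}.$$
Note that $|w|^2\le5$.

*Step 1: smoothing the links.* Write the $j$th coordinate of the index as $S_j=c_j+\sum_kW_{jk}$, where $W_{jk}$ is a function of block $k$ with median zero. Put $M=T/r^2$. There is $\sigma_j>0$ such that

$$\sum_kE\langle W_{jk}/\sigma_j\rangle^2\le M,\qquad E\{F_j(S_j+\sigma_j)-F_j(S_j)\}\le CM^{-1/2}. \tag{17}$$

To see this, note that the sum is continuous in $\sigma_j$ and tends to zero at infinity. If it takes the value $M$, choose that $\sigma_j$. The second expression equals $\int\Pr(t-\sigma_j\le S_j<t)\,dF_j(t)$, and (F2) bounds it. Otherwise the sum is always below $M$, and right-continuity allows us to take $\sigma_j$ sufficiently small.

Let $\xi_1,\dots,\xi_r$ be independent, with a fixed smooth density supported in $[0,1]$. Define
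$$\varphi(t)=E_\xi\,\Phi\big[\{c_j+\sigma_j(\xi_j+t_j/\sqrt r)\}_{j\le r}\big],\qquad g_k=(\sqrt r\,W_{jk}/\sigma_j)_{j\le r}.$$
Differentiating the density shows that each partial derivative of $\varphi$ of order $l\le3$ is bounded by $Cr^{-l/2}$. Thus $\varphi$ and its first three derivatives have operator norm at most $C$. Put $\tau_k=E\langle g_k\rangle^2$. By (17) and A(e),

$$\sum_k\tau_k\le r^2M=T,\qquad E\Big|\varphi\Big(\sum_kg_k\Big)-\Phi(S)\Big|\le CBrM^{-1/2}=CBr^2\epsilon. \tag{18}$$

*Step 2: splitting the blocks.* Decompose $w=\sum_Aw_A$ with respect to the original $d$ covariates, and put
$$I_\alpha=\sum_{A\ni\alpha,\ |A|\le p}\|w_A\|^2 .$$
These numbers do not depend on the labels, and $\sum_\alpha I_\alpha\le5p$. Let $I_{k1},I_{k2}$ be their sums over the two halves of block $k$.

If $\tau_k\le\theta$, take $\widetilde g_k$ from the Lemma. If $\tau_k>\theta$, replace the less influential half by an independent copy. That is, take $\widetilde g_k=g_k(U_k,V_k')$ when $I_{k2}\le I_{k1}$, and $\widetilde g_k=g_k(U_k',V_k)$ otherwise. Use independent auxiliary variables for different blocks. In every case $E\langle\widetilde g_k\rangle^2\le C\tau_k$.

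For fixed values of $\xi$ and the auxiliary variables, the new index is additive over $\Pi_{2K}$, and $H$ is unchanged. Averaging the risks of these members of $\mathcal M(\Pi_{2K})$ gives

$$\Delta(\Pi_{2K})\le E(\pi m^2)+E\Big\{w\cdot\varphi\Big(\sum_k\widetilde g_k\Big)\Big\}. \tag{19}$$

It remains to bound $E(w\cdot D)$, where $D=\varphi(\sum_k\widetilde g_k)-\varphi(\sum_kg_k)$.

*Step 3: interactions of high order.* Write $w=w^{(1)}+w^{(2)}+w^{(3)}$ by sorting the sets $A$ into three classes:

1. sets that meet more than $p$ blocks of $\Pi_K$;
2. sets that meet at most $p$ blocks and have two elements in one block;
3. sets with at most $p$ elements, all in different blocks.

Given the other blocks, the expected conditional variance of $\varphi(\sum_lg_l)$ in block $k$ is at most $C\tau_k$. Apply (F1) with the blocks as variables. The terms of $\varphi(\sum_lg_l)$ involving more than $p$ blocks then have total squared norm at most $CT/p$. The same bound holds for $\varphi(\sum_l\widetilde g_l)$, on average over the auxiliary variables. All other terms are orthogonal to $w^{(1)}$. Consequently,

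$$|E(w^{(1)}\cdot D)|\le C(T/p)^{1/2}\le C\epsilon,\qquad |E(w^{(2)}\cdot D)|\le C\|w^{(2)}\|. \tag{20}$$

*Step 4: replacing one block at a time.* For $w^{(3)}$ we use Lindeberg's replacement method, as do Mossel, O'Donnell and Oleszkiewicz (2010). The $k$th increment is
$$E\big[w^{(3)}\cdot\{\varphi(R+\widetilde g_k)-\varphi(R+g_k)\}\big],\qquad R=\sum_{l<k}\widetilde g_l+\sum_{l>k}g_l .$$
No set in the third class meets both halves of block $k$. Thus $w^{(3)}=a_0+a_1+a_2$, where, given the other blocks, $a_0$ is constant, $a_1$ depends only on $U_k$, and $a_2$ depends only on $V_k$. Orthogonality gives $\|a_0\|^2\le5$ and $\|a_i\|^2\le I_{ki}$ for $i=1,2$.

Suppose first that $\tau_k\le\theta$. Condition on the other blocks and their auxiliary variables, and apply (8) to each coordinate of $\varphi(R+\cdot)$. By Cauchy–Schwarz, the absolute increment is at most
$$C\{\tau_k^{6/5}+(I_{k1}+I_{k2})^{1/2}\tau_k^{7/10}\}.$$
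The sum over these blocks is at most $C\theta^{1/5}\{T+(pT)^{1/2}\}\le C\epsilon$.

Suppose next that $\tau_k>\theta$ and, say, $I_{k2}\le I_{k1}$. Given $U_k$, the variables $g_k$ and $\widetilde g_k$ have the same distribution. Hence $a_0$ and $a_1$ contribute nothing, and the absolute increment is at most
$$C(I_{k2}\tau_k)^{1/2}\le C(I_{k1}I_{k2})^{1/4}\tau_k^{1/2}.$$
Put $\Omega=\sum_kI_{k1}I_{k2}$. By Hölder's inequality, the sum over these blocks is at most
$$C\Omega^{1/4}\Big(\sum_{\tau_k>\theta}\tau_k^{2/3}\Big)^{3/4}\le C(\Omega T^3/\theta)^{1/4}.$$

*Step 5: averaging over the labels.* The error bounds above do not depend on the chosen member of $\mathcal M(\Pi_K)$. Combining them with (18)–(20) and taking the infimum gives
$$\Delta(\Pi_{2K})-\Delta(\Pi_K)\le C\big\{Br^2\epsilon+\|w^{(2)}\|+(\Omega T^3/\theta)^{1/4}\big\}.$$

If $A$ is in the second class, two of its first $\min(|A|,p+1)$ elements share a block. This has probability at most $(p+1)^2/K$, so $E\|w^{(2)}\|^2\le Cp^2/K\le C\epsilon^{30}$. Also,
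$$E\Omega=\frac{1}{4K}\sum_{\alpha\ne\beta}I_\alpha I_\beta\le Cp^2/K\le C\epsilon^{30}.$$
Since $T^3/\theta=\epsilon^{-26}$, Jensen's inequality proves (16).

**Proof of (14).** Fix the partition. The empirical distributions of the blocks are independent. We substitute them for the population distributions one at a time. It suffices to show that each substitution changes the minimal risk by at most $CBrL^{-1/5}\log L$ in expected absolute value.

Condition on the substitutions already made. Let $u$ denote the current block, $y$ the remaining blocks, and $\nu$ the current distribution of $y$. For $H$ as in (2) and $R(y)$ additive over the remaining blocks, define
$$\psi_{H,R}(u)=\inf_{t\in\mathbb R^r}\int\pi(u,y)\big[m(u,y)-H\{t+R(y)\}\big]^2\,d\nu(y).$$
Right-continuity lets us restrict $t$ to rational vectors, so near-minimizers can be chosen measurably in $u$. The component for the current block is unrestricted. Hence, when $u$ has distribution $\mu$, the minimal risk is $\inf_{H,R}\int\psi_{H,R}\,d\mu$. We shall bound the covering numbers of the class $\{\psi_{H,R}\}$ and apply (F3).

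Let $q\ge2$ be an integer. Define $H^q$ by replacing each $F_j$ in (2) by $\lfloor qF_j\rfloor/q$, so that $|H-H^q|\le Br/q$. Draw $J=q^2$ independent points $y_1,\dots,y_J$ from $\nu$. Define $\widehat\psi_{H,R}$ like $\psi_{H,R}$, using $H^q$ and the average over these points.

For each $j$, monotonicity shows that
$$\Gamma_j=\big\{\big(\lfloor qF_j\{t+R_j(y_i)\}\rfloor\big)_{i\le J}:t\in\mathbb R\big\}$$
is a chain in the coordinatewise order on $\{0,\dots,q\}^J$. It therefore has at most $qJ+1$ elements. For fixed $u,H,R$, the vector of losses at the sampled points takes at most $(qJ+1)^r$ values as $t$ varies. By (F3),

$$E|\widehat\psi_{H,R}(u)-\psi_{H,R}(u)|\le\delta_q:=CBr\,q^{-1}\log q. \tag{21}$$

Given the sampled points, the whole function $\widehat\psi_{H,R}$ is determined by $\Gamma_1,\dots,\Gamma_r$, because $\Psi$ is fixed and the coordinates of $t$ vary separately. There are at most $J^{qJ}$ maximal chains, each with $2^{qJ+1}$ subsets. So there are at most $N_q=\exp(Crq^3\log q)$ possible functions $\widehat\psi_{H,R}$.

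Now take any probability measure $\mu$ and any finite family of functions $\psi_{H,R}$ with pairwise $L_1(\mu)$ distances greater than $4\delta_q$. By (21) and Markov's inequality, each is within $2\delta_q$ of its sampled version with probability at least one half. Some choice of $y_1,\dots,y_J$ therefore works for at least half of the family. The sampled versions of these members must be distinct. Thus the family has at most $2N_q$ members, and a maximal such family is a net of radius $4\delta_q$.

By (F3), the expected absolute change in minimal risk is at most
$$C\{\delta_q+(rq^3\log q/L)^{1/2}\}.$$
Taking $q=\lceil L^{1/5}\rceil$ proves (14).

**Proof of (15).** Condition on the partition and the levels. The triples $(Z_i,Y_i,Y_i')$ are then i.i.d. The mean of a summand in (4) is the risk whose infimum defines $\Delta_L$.

Round each link down to a multiple of $1/L$. This changes every summand by at most $2Br/L$. On the sample, the $j$th rounded link is determined by the indicators
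$$1\{S_j(Z_i)-c_l\ge0\},\qquad i\le n,\ l\le L,$$
for suitable real thresholds $c_l$. These are the signs of $nL$ linear forms in at most $KL+L$ real parameters. By Sauer's lemma they have at most $(nL+1)^{KL+L}$ patterns. Taking the product over the $r$ indices and applying (F3) gives (15). ■

PROOF OF THE COROLLARY. Choose $n$ so that the bound in (7) is at most $\epsilon/8$. For each of the $N$ functions $\Psi$, the statistic is then within $\epsilon/2$ of its target with probability at least $3/4$. Repeat the experiment independently $\lceil8\log(2N/\gamma)\rceil$ times, and take the median statistic for each $\Psi$. By Hoeffding's inequality, all $N$ medians are within $\epsilon/2$ of their targets with probability at least $1-\gamma$.

Let $\widetilde\Delta$ be the smallest median. Changing $\Psi$ by $\epsilon/4$ changes every risk by at most $\epsilon/2$, so $|\widetilde\Delta-\Delta(\mathcal P)|\le\epsilon$ on this event. ■

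PROOF OF THEOREM 2. Apply (F1) to $G\circ m$. A term contributes four times its squared norm to $E(Q_G^2\mid A)$ if its variables meet both $A$ and $A^c$, and nothing otherwise. For a term of order at least two, this event has probability at least one half. Each link is $1/b$-Lipschitz, so
$$EQ_G^2\ge2\inf_S\|G\circ m-S\|^2\ge2b^2\Delta .$$

We spread the observations over dyadic scales, a device due to Levin; see Berman, Raskhodnikova and Yaroslavtsev (2014). Put $t_j=2^{-j}$ for $0\le j\le l$, where $l$ is the first integer with $t_l\le b\epsilon$. Since $|Q_G|\le2$,
$$EQ_G^2\le t_l^2+4\sum_{j=0}^lt_j^2\Pr(|Q_G|>t_j).$$
If $\Delta\ge\epsilon^2$, every $G\in\mathcal G$ therefore has a scale $j$ at which

$$\Pr(|Q_G|>t_j)\ge p_j:=\frac{b^2\epsilon^2}{4(l+1)t_j^2}. \tag{22}$$

Let $\mathcal G_0$ be the approximating subset of size $N$. Its functions are Lipschitz and $N$ is minimal, so $\log N\le C/(b\epsilon)$. At scale $j$, draw $n_j=\lceil p_j^{-1}\log(2N/\gamma)\rceil$ independent tables as in (5). Replicate each of their points $\lceil C_{b,\gamma}t_j^{-2}\log(1/\epsilon)\rceil$ times. Summing over $j$ gives the stated number of observations.

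The number of tables is polynomial in $1/\epsilon$. By Hoeffding's inequality, with probability at least $1-\gamma/2$, every sample mean is within $t_j/16$ of its expectation, where $j$ is its scale. Project the means onto $I$ and substitute them in (5) to obtain $\widehat Q_G$. On this event, $|\widehat Q_G-Q_G|\le t_j/4$ for every $G$.

Accept if some $G\in\mathcal G_0$ satisfies $|\widehat Q_G|\le t_j/2$ in every table at every scale. Under the null, the member nearest the true inverse link has $|Q_G|\le b\epsilon/8\le t_j/4$, so the test accepts on the event above.

Under the alternative, use (22) and a union bound. With probability at least $1-\gamma/2$, every member of $\mathcal G_0$ has a table with $|Q_G|>t_j$. If the sample means are also accurate, then $|\widehat Q_G|>3t_j/4$ in that table, and the test rejects. ■

PROOF OF THEOREM 3. Let $X$ be uniform on $N$ points of the cube, and let the values of $m$ at those points be independent fair bits. For every $h$,
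$$(m-h)^2\ge\tfrac14-2(m-\tfrac12)(h-\tfrac12).$$
A function of the form (1) on the cube satisfies $h=\int_0^11\{h>u\}\,du$, so it is a mixture of halfspace indicators. There are at most $(N+1)^{d+1}$ such indicators on the support. Hoeffding's inequality gives
$$\Delta\ge\tfrac14-O_p\{(d\log N/N)^{1/2}\}.$$
Provided $N/(d\log N)\to\infty$, this prior therefore lies in the alternative with probability tending to one.

(a) Take $N=2^d$, and compare this prior with the null $m\equiv1/2$. Given distinct design points, the responses are independent fair bits under both. A repeated point has probability at most $n^2/2^d=o(1)$.

(b) Take $N=d^2$. Random selection and Hoeffding's inequality give $N$ points of the cube with pairwise inner products $O\{(d\log d)^{1/2}\}$. Let $X$ be uniform on them. For the null prior, set $m(x)=1\{\zeta\cdot x\ge0\}$ on the support, where $\zeta$ is standard Gaussian in $\mathbb R^d$. Under both priors, set $m=1/2$ off the support.

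At any $l\le n$ distinct support points, the correlation matrix of the variables $\zeta\cdot x$ tends to the identity, uniformly in the points. Each response pattern thus has probability $2^{-l}\{1+o(1)\}$ under the null prior, and $2^{-l}$ under the other. The likelihood ratio of every possible record of a sequential experiment tends uniformly to one. The total variation distance between the two distributions of the data therefore tends to zero. ■
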